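# Asymptotically Exact Minimum Cost for Single-Helper Dispersive Information Routing to Many Sinks with Linear and Noisy Linear Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dispersive information routing (DIR), intermediate nodes forward subsets of the bits they receive and do no coding. Viswanatha, Akyol and Rose found the minimum cost of DIR without helpers, and for one helper serving two sinks through a collector. We determine it asymptotically for two families of single-helper networks with exponentially many sinks.

In the first family, the helper observes $k$ uniform bits. For each nonzero parity of these bits, one sink requests the output of an arbitrary channel fed by that parity. For all normalized link weights in $[0,1]$, we give a single-letter formula that is within $O(k^{-1/4}\log k)$ of the minimum cost. For noiseless parities served by the helper alone, rate $\sigma k$ into the collector and rate $t$ per sink are achievable as $k\to\infty$ if and only if $1/\sigma+1/t\le1$.

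In the second family, an arbitrary core graph feeds access trees whose sinks request all nested linear maps of given dimensions. The normalized minimum cost converges to the value of a finite convex program, whose main constraint is the inequality of priority encoding transmission. For every memoryless source, the same inequality characterizes the rates on a tree that suffice for all nested demands of given entropies. The codes adapt coded caching, and the converses hold for all block codes.

## I. Introduction

A node that observes data correlated with the requests of many sinks can help all of them. If the network can only route, this helper must decide in advance which bits go to which sinks. Sharing bits saves rate on the links that the sinks have in common. It wastes rate on the last hop, since a shared bit is seldom exactly what each recipient needs.

Viswanatha, Akyol and Rose [1] formulated this problem as dispersive information routing, in which an encoder sends a separate packet to each subset of the sinks. They gave a general achievable region, and proved converses for networks without helpers and for a two-sink network with one helper. With two sinks there is only one shared packet. With $M$ sinks there are $2^M-M-1$, and any two sinks have many of them in common. The cut-set inequalities do not capture the resulting constraints, as we will see.

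This paper gives matching inner and outer bounds for two families of networks in which the number of sinks is large and the demands are linear or noisy linear.

1. **The collector network.** We take the single-helper network of [1] with $2^k-1$ sinks, each interested in a noisy parity of the helper's $k$ bits. Each sink has its own channel and its own link weights. Theorem 2 gives the minimum cost up to an additive error that vanishes with $k$, uniformly over channels and normalized weights.

2. **Several hops.** Suppose the links along a path have rates $c_0\ge\dots\ge c_d$, and the demands beyond them have entropies $h_0>\dots>h_d$. The relevant condition is
$$\sum_{i=0}^{d}\frac{h_i-h_{i+1}}{c_i}\le1,\qquad h_{d+1}=0.\tag{1}$$
It is sufficient for all nested demands (Theorem 1), and necessary if all nested demands with these entropies must be served (Theorem 3). For access trees with all nested linear demands, it gives the limiting minimum cost over an arbitrary core graph (Theorem 4).

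Inequality (1) is known from a different problem. It describes when a message can be encoded so that a prescribed part of entropy $h_i$ survives whenever any $c_i$ of the coded bits arrive [15], [16]. There the demand is known and the delivered bits are not. In DIR the delivered bits are chosen by the encoder, but the demands are many. Our results show that the two difficulties cost exactly the same.

Section II reviews earlier work. Section III explains the ideas on a simple network. Section IV gives the achievable region and Section V the outer bounds. The two main converse proofs are in the appendices.

## II. Prior Work

Slepian–Wolf coding [2] was combined with minimum cost routing by Cristescu et al. [3]. The problem with one helper and one sink was solved by Wyner [4] and by Ahlswede and Körner [5]. Gray and Wyner [6] considered one common packet together with private packets, and Han and Kobayashi [7] gave an inner bound for general source networks. The closest work is [1]. Our Theorem 2 is a many-sink counterpart of its Theorem 3, for parity-based sources, and our codes use its power binning as a component.

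The collector network is also the problem of fusion storage and selective retrieval of Nayak, Ramaswamy and Rose [8], [9]. The rate into the collector is the storage rate, and the rate to a sink is a retrieval rate. Practical designs for DIR appear in [10]. At block length one, the problem is that of non-adaptive bit-probe data structures [22].

Our assignment of source samples to packets is taken from the coded caching of Maddah-Ali and Niesen [11], in its decentralized form [12]. Hierarchical caching was studied in [13], and linear function demands in [14]. DIR has no caches, so here the side information must itself be routed and paid for. The converse in [14] is exact for uncoded placement. Ours concerns a different problem and does not restrict the code.

The converses use several standard tools: the random self-reduction of parities [17], the argument of the leftover hash lemma [18], mixing under low-rank perturbations as in the short code graph [19], Han's inequality [20], and the Lovász extension [21]. The new step shows that a DIR code serving many overlapping demands must behave like an erasure code, however unevenly its packets are shared. We know of no earlier tight converse for these networks.

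## III. Dispersive Information Routing: A Simple Network

### A. Notation

Logarithms are to base 2, alphabets are finite, and sources are memoryless. The sinks are $S_j$, $j\in\Pi$. The helper $E_0$ observes $X_0^n$. For each nonempty $K\subseteq\Pi$ it forms a packet $T_K$ of $L_K=nR_K$ bits, which is delivered to the sinks in $K$.

For a family $\mathcal A$ of packets, we write $T_{\mathcal A}=(T_K)_{K\in\mathcal A}$. Sink $j$ receives the family $\mathcal J_j=\{K:j\in K\}$. Rates are *achievable* if they can be approached with vanishing block error probability as $n\to\infty$. Whenever a network grows with a parameter $k$, the limit in $n$ is taken first.

### B. The collector network

The helper is joined to a router, called the collector, by a trunk of weight $W_0$. The collector is joined to $S_j$ by a link of weight $W_j$. Sink $S_j$ must reconstruct a source $X_j^n$. The node $E_j$ that observes this source sends to $S_j$ alone, at rate $R_j$, over a link of weight $W'_j$. The cost is
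$$C=W_0\sum_KR_K+\sum_jW_j\sum_{K\ni j}R_K+\sum_jW'_jR_j,\tag{2}$$
and $C^*$ denotes its infimum over achievable rates. With two sinks, this is the network of [1, Theorem 3].

### C. Illustrative example

Let $X_0$ be uniform on $\mathbb F_2^k$, and let there be one sink for each nonzero $a\in\mathbb F_2^k$. It requests $Y_a=\langle a,X_0\rangle$ and hears only from the helper. Broadcasting costs $k$ bits on the trunk and $k$ bits per sink. Private packets cost one bit per sink, but $2^k-1$ bits on the trunk.

Cut the block into segments indexed by the subsets $\kappa\subseteq\Pi$, of relative lengths $p^{|\kappa|}(1-p)^{|\Pi|-|\kappa|}$. Send to the sinks in $\kappa$ the segment $X_0[\kappa]$, together with
$$\bigoplus_{a\in\kappa}Y_a[\kappa\setminus\{a\}].$$
Sink $a$ knows $X_0$ on every segment whose index contains $a$. It can therefore cancel all the terms of this sum except its own, and it learns $Y_a$ everywhere. The trunk rate is at most $k+(1-p)/p$, and the rate per sink is $pk+1-p$. With $p=1/(k+1)$, these are at most $2k$ and $2$.

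To see why this should be optimal, fix $b_1,\dots,b_m$. For every $a$, the sinks $a,a+b_1,\dots,a+b_m$ together know $Y_{b_1},\dots,Y_{b_m}$. When $a$ is uniform, each member of this group is a uniformly random sink. So one fixed set of parities can be recovered from a random selection of the packets, and must be protected as if against erasures. The main difficulty in the proof is that some packets may be read much more often than others.

## IV. Dispersive Information Routing: General Setup

### A. Effective costs

The network consists of a weighted *core* graph and of access trees. The core contains $E_0$ and a set of *gateways*. Each gateway is the root of an access tree, whose leaves are sinks.

For a node $v$ of an access tree, let $\mathcal J_v$ be the family of packets addressed to at least one sink below $v$. The *load* of $v$ is $\sum_{K\in\mathcal J_v}R_K$. For a nonempty set $A$ of gateways, let $\mathrm{St}(A)$ be the weight of a minimum Steiner tree joining $E_0$ to $A$.

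Let $\rho_A$ be the total rate of the packets whose recipients lie below exactly the gateways in $A$. As in [1], the core then costs $\sum_A\mathrm{St}(A)\rho_A$. An access link into $v$ costs its weight times the load of $v$.

### B. An achievable rate region

Let each node $v$ of the access trees carry a variable $Y_v$. At a gateway, $Y_v=X_0$. At any other node, $Y_v$ is a function of the variable at its parent. Put $h_v=H(Y_v)$.

**Theorem 1.** *Let $\rho_A\ge0$ and $c_v>0$ be such that $c_g=\sum_{A\ni g}\rho_A$ at each gateway $g$, and $c_v$ is nonincreasing down each tree. Suppose that every path $v_0,\dots,v_d$ from a gateway to a sink satisfies (1), with $h_i=h_{v_i}$ and $c_i=c_{v_i}$. Then every sink $j$ can recover $Y_j^n$, with loads at most $c_v$ and core cost at most $\sum_A\mathrm{St}(A)\rho_A$.*

*Proof.* Summation by parts turns (1) into
$$\frac{h_0}{c_0}+\sum_{i=1}^dh_i\Big(\frac1{c_i}-\frac1{c_{i-1}}\Big)\le1.\tag{3}$$
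After multiplying all rates by a factor arbitrarily close to one, we may assume that (3) is strict.

For a node $v$ that is not a gateway, let $p_v=c_v/c_{\mathrm{parent}(v)}$. Let $P(v)$ be the set of nodes on the path to $v$, including $v$ but excluding its gateway $g$. Then $\prod_{u\in P(v)}p_u=c_v/c_g$. We put $P(g)=\emptyset$.

A *pattern* is a set $\kappa$ of non-gateway nodes. Its measure is
$$\mu(\kappa)=\prod_{v\in\kappa}p_v\prod_{v\notin\kappa}(1-p_v).$$
Patterns of measure zero are ignored.

*Encoding.* Cut the block into segments of lengths $\lfloor n\mu(\kappa)\rfloor$. The boundedly many remaining samples are sent to everyone. The *bundle* $B_\kappa$ consists of $X_0[\kappa]$ and of all the pieces
$$Y_v[\kappa']\quad\text{with}\quad v\notin\kappa',\quad \kappa'\cup P(v)=\kappa.$$
For each $A$, assign to $B_\kappa$ an independent random bin index of rate $\mu(\kappa)\rho_A$. Address it to the sinks $j$ that lie below a gateway in $A$ and satisfy $P(j)\subseteq\kappa$.

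This index reaches a node $v$ below $g$ only if $g\in A$ and $P(v)\subseteq\kappa$. Hence the load of $v$ is at most $(c_v/c_g)c_g=c_v$. The bound on the core cost follows because $\mathrm{St}$ is monotone.

*Decoding.* Fix a sink $j$, with path $v_0=g,v_1,\dots,v_d=j$. For a pattern $\kappa'$, let $u(\kappa')$ be the deepest node of $P(j)\setminus\kappa'$, or $g$ if this set is empty. Then
$$Y_{u(\kappa')}[\kappa']\ \text{ belongs to }\ B_{\kappa'\cup P(j)}.\tag{4}$$
It therefore suffices for the sink to decode every $B_\kappa$ with $\kappa\supseteq P(j)$. It does so in order of increasing $|\kappa|$.

Consider a piece $Y_v[\kappa']$ of $B_\kappa$ with $v\notin P(j)$. Since $\kappa'\cup P(j)\subseteq\kappa\setminus\{v\}$, the sink already knows $Y_u[\kappa']$ for $u=u(\kappa')$, by (4). Either $u=g$, or $u\in\kappa\setminus\kappa'\subseteq P(v)$. In both cases $Y_v$ is a function of $Y_u$, so the piece is known.

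The remaining contents of $B_\kappa$ are $X_0[\kappa]$ and the pieces $Y_{v_i}[\kappa']$. For a given $i\ge1$, the patterns $\kappa'$ that occur omit $v_i$ and agree with $\kappa$ outside $P(v_i)$. Their total measure is
$$\mu(\kappa)\frac{c_g}{c_{v_i}}(1-p_{v_i})=\mu(\kappa)c_g\Big(\frac1{c_{v_i}}-\frac1{c_{v_{i-1}}}\Big).$$
By the strict form of (3), the number of ways to choose typical values for these contents has exponent less than $\mu(\kappa)c_g$. The sink receives bin indices of $B_\kappa$ of total rate $\mu(\kappa)c_g$, so it decodes with vanishing error probability. A union bound over the finitely many pairs $(j,\kappa)$ completes the proof. ∎

By (3), the condition of Theorem 1 remains sufficient if the $h_v$ are replaced by upper bounds.

**Corollary 1.** *In the collector network with arbitrary sources, for all $U_j$ with $X_j\leftrightarrow X_0\leftrightarrow U_j$,*
$$C^*\le\Big(\sqrt{W_0H(X_0)}+\sqrt{\textstyle\sum_jW_jI(X_0;U_j)}\Big)^2+\sum_jW'_jH(X_j|U_j).$$

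*Proof.* By [4], [5], for every $\varepsilon>0$ and all large $\ell$ there are functions $Y_j$ of $X_0^\ell$ with
$$H(Y_j)\le\ell\,(I(X_0;U_j)+\varepsilon),\qquad H(X_j^\ell|Y_j)\le\ell\,(H(X_j|U_j)+\varepsilon).$$
Fix $\gamma>1$, and omit the sinks for which $Y_j$ is constant. Apply Theorem 1 to blocks of length $\ell$, with trunk rate $c_0=\gamma H(X_0^\ell)/(\gamma-1)$ and sink loads $\min\{c_0,\gamma H(Y_j)\}$. These satisfy (1). Each $E_j$ then uses Slepian–Wolf coding against $Y_j$. The bound follows from the identity
$$\inf_{\gamma>1}\Big[\frac{\gamma}{\gamma-1}\,x+\gamma y\Big]=(\sqrt x+\sqrt y)^2,\qquad x,y\ge0.\tag{5}$$
∎

## V. Matching Outer Bounds

### A. A collector serving noisy parities

Let $X_0$ be uniform on $\mathbb F_2^k$, and index the sinks by the nonzero $a\in\mathbb F_2^k$. The source $X_a$ is the output of an arbitrary channel, which may depend on $a$, with input $Y_a=\langle a,X_0\rangle$. Write the weights as
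$$W_0=w/k,\qquad W_a=2^{-k}w_a,\qquad W'_a=2^{-k}w'_a.$$
This scaling puts the three parts of (2) on the same scale. We write $\mathbb E_a$ for the average over $\mathbb F_2^k$, with $w_a=w'_a=0$ at $a=0$. Define
$$\Phi=\min\Big\{\mathbb E_aw'_aH(X_a),\ \inf_{(U_a)}\Big[\Big(\sqrt w+\sqrt{\mathbb E_aw_aI(Y_a;U_a)}\Big)^2+\mathbb E_aw'_aH(X_a|U_a)\Big]\Big\},$$
where the infimum is over test channels with $X_a\leftrightarrow Y_a\leftrightarrow U_a$.

**Theorem 2.** *There is an absolute constant $c$ such that, for all $k\ge3$, all channels, and all $w,w_a,w'_a\in[0,1]$,*
$$\Phi-c\,k^{-1/4}\log k\ \le\ C^*\ \le\ \Phi.$$

The first term of $\Phi$ is achieved by a silent helper, and the second by Corollary 1. The converse is proved in Appendix A. The weights may differ from sink to sink, so the theorem describes the supporting hyperplanes of the region of all link rates, with the stated accuracy.

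**Remark 1.** Put $r=\mathbb E_aw_aI(Y_a;U_a)$. The square in $\Phi$ equals $w+r+2\sqrt{wr}$. A collector that decoded $X_0$ and encoded separately for each sink would pay $w+r$. The cross term is the price of routing, and Theorem 2 shows that no code avoids it.

**Remark 2.** Suppose all channels are binary symmetric with crossover probability $q$, and $w_a=\bar w$, $w'_a=\bar w'$ for all $a\ne0$. By Mrs. Gerber's lemma [23], $C^*$ tends to
$$\min\Big\{\bar w',\ \min_{0\le\delta\le1/2}\Big[\Big(\sqrt w+\sqrt{\bar w(1-H_b(\delta))}\Big)^2+\bar w'H_b(q*\delta)\Big]\Big\}.$$
Here $H_b$ is the binary entropy function and $q*\delta=q(1-\delta)+(1-q)\delta$.

**Corollary 2.** *In the example of Section III-C, a trunk rate of $(\sigma+o(1))k$ and an average rate of $t+o(1)$ per sink are achievable as $k\to\infty$ if and only if $1/\sigma+1/t\le1$.*

*Proof.* Theorem 1 gives sufficiency. For necessity, apply Theorem 2 with $X_a=Y_a$, $w=x^2$, $w_a=(1-x)^2$ and $w'_a=1$, where $0\le x\le1$. Since $(x+(1-x)\sqrt r)^2\ge r$ for $0\le r\le1$, we have $\Phi=1-2^{-k}$. Hence $x^2\sigma+(1-x)^2t\ge1$ for all $x$. The minimum of the left side is $\sigma t/(\sigma+t)$. ∎

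**Remark 3.** The cut-set inequalities ask that the packets reaching any set of sinks have total rate at least the rank of that set. Addressing each bit to each sink independently with probability $1/k$ meets all of them with $\sigma=t=e/(e-1)$. Corollary 2 shows that $\sigma=t$ requires $\sigma\ge2$.

**Remark 4.** Block coding is essential. Suppose that a single sample is stored in $s$ bits, and that every parity is computed without error from $t$ of them. The $2^k$ linearly independent functions $(-1)^{\langle a,x\rangle}$ are then polynomials of degree at most $t$ in the stored bits. Hence $t\ge k/\log(s+1)$; this argument is standard, see [22].

### B. Several hops

In this subsection the sinks hear only from the helper. Let $k_0\ge\dots\ge k_d$, and let $Z$ be a function of the helper's source with values in $\mathbb F_2^{k_0}$. The *linear tree* $\mathcal T(k_0,\dots,k_d)$ has $Z$ at its root. A node at depth $i<d$ that carries $Y$ has one child for each matrix $A\in\mathbb F_2^{k_{i+1}\times k_i}$, and this child carries $AY$. Each leaf requests the variable that it carries.

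**Lemma 1.** *Let $m$ be an integer with $1\le m\le k_d-2$. Put*
$$\eta_i=\frac{k_{i+1}-m-1}{k_i},\qquad \pi_0=1,\qquad \pi_{i+1}=\pi_i\eta_i\quad(0\le i<d),\qquad \pi_{d+1}=0.$$
*If the linear tree can be served with average load at most $c_i$ at depth $i$, for $0\le i\le d$, then*
$$\Big(H(Z)-\frac{d\,2^{-m/2}c_0}{\pi_d}\Big)\sum_{i=0}^d\frac{\pi_i-\pi_{i+1}}{c_i}\le1.$$

The proof is in Appendix B.

Let $X_0$ be any source, and let $H(X_0)=h_0>h_1>\dots>h_d>0$. A *demand tree with profile $h$* is a finite tree with all its leaves at depth $d$. Its root carries $X_0^\ell$ for some $\ell$. Each node at depth $i\ge1$ carries a function of its parent's variable, of entropy at most $\ell h_i$.

**Theorem 3.** *Let $c_0\ge\dots\ge c_d>0$. Every demand tree with profile $h$ can be served by DIR, with load at most $c_i$ per source sample at each node of depth $i$, if and only if (1) holds.*

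*Proof.* Sufficiency is Theorem 1. For necessity, fix $\varepsilon>0$, and let $k_0=\lceil\ell(h_0+\varepsilon)\rceil$ and $k_i=\lfloor\ell h_i\rfloor$ for $i\ge1$. Let $Z$ be the output of an almost lossless $k_0$-bit code for $X_0^\ell$. By Fano's inequality, $H(Z)\ge\ell(h_0-\varepsilon)$ for large $\ell$.

The linear tree on $Z$, with its root relabeled by $X_0^\ell$, is a demand tree with profile $h$. Apply Lemma 1 with loads $\ell c_i$ and $m=\lceil\sqrt\ell\rceil$. As $\ell\to\infty$, the error term vanishes and $\pi_i\to h_i/(h_0+\varepsilon)$ for $1\le i\le d$. Letting $\varepsilon\to0$ gives (1). ∎

We now allow an arbitrary core. Fix a connected core graph with positive weights, in which $E_0$ is not a gateway. Let $X_0$ be uniform on $\mathbb F_2^k$. Each gateway $g$ has a fixed profile $1=h_{g,0}>\dots>h_{g,d_g}>0$, and is the root of the linear tree on $X_0$ with dimensions $\lfloor kh_{g,i}\rfloor$. The links into depth $i$ of this tree share a fixed total weight $W_{g,i}>0$ equally. Let $C_k^*$ be the minimum cost.

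**Theorem 4.** *For these networks,*
$$\lim_{k\to\infty}\frac{C_k^*}{k}=\inf\Big\{\sum_A\mathrm{St}(A)\rho_A+\sum_g\sum_{i=1}^{d_g}W_{g,i}c_{g,i}\Big\}.$$
*The infimum is over all $\rho_A\ge0$ and $c_{g,i}$ such that, for every gateway $g$,*
$$\sum_{A\ni g}\rho_A=c_{g,0}\ge\dots\ge c_{g,d_g}>0,\qquad\sum_{i=0}^{d_g}\frac{h_{g,i}-h_{g,i+1}}{c_{g,i}}\le1,$$
*where $h_{g,d_g+1}=0$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take nearly optimal codes, and divide their core rates and average loads by $k$. These numbers are bounded, because the weights are positive. Along a subsequence on which $C_k^*/k$ tends to its lower limit, we may assume that they converge. A child's load never exceeds its parent's, so the limits are nonincreasing in depth. Lemma 1, applied to each tree with $m=\lceil\sqrt k\rceil$, shows that they are positive and satisfy (1). ∎

**Remark 5.** Suppose the core is a single link of weight $W_0$, and $(h_i-h_{i+1})/W_i$ is nonincreasing in $i$. By the Cauchy–Schwarz inequality, the limit is
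$$\Big(\sum_{i=0}^d\sqrt{W_i(h_i-h_{i+1})}\Big)^2.$$
Nodes that may decode and re-encode pay at most $\sum_iW_ih_i$. For $h_i=\delta^i$ and $W_i=\delta^{-i}$, the ratio tends to $d+1$ as $\delta\to0$.

Conversely, on any tree network with $d+1$ hops, let $Y_v$ be the tuple of requests below $v$. Every scheme needs load $h_v$ at $v$, and the loads $(d+1)h_v$ satisfy (1). So for lossless function demands on trees, the worst-case ratio between DIR and unrestricted coding is exactly the number of hops.

## VI. Conclusion

We found the limiting minimum cost of single-helper DIR for a collector serving all noisy parities, and for an arbitrary core serving linear access trees. In both cases an adaptation of coded caching is asymptotically optimal among all block codes. The converses rest on the fact that many different groups of sinks can compute the same function.

The minimum cost for an arbitrary fixed set of demands, and for several correlated helpers, remains open. Our codes also use a number of packets that is exponential in the number of sinks, and we do not know how many are needed to approach the optimum.

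## Appendix A: Proof of the Converse in Theorem 2

### 1. Reformulation

For $\gamma\ge1$, let
$$\Gamma_a(\gamma)=\sup_U\big[w'_aI(X_a;U)-\gamma w_aI(Y_a;U)\big],\qquad\Gamma(\gamma)=\mathbb E_a\Gamma_a(\gamma),$$
where $X_a\leftrightarrow Y_a\leftrightarrow U$. Since $Y_a$ is binary, $0\le\Gamma_a\le1$ and $\Gamma$ is 1-Lipschitz. By (5), $\Phi=\mathbb E_aw'_aH(X_a)-G$, where
$$G=\max\Big\{0,\ \sup_{\gamma>1}\Big[\Gamma(\gamma)-\frac{w\gamma}{\gamma-1}\Big]\Big\}.$$

Put $\tau=w/k$ and $p_K=\mathbb E_aw_a\mathbf 1\{a\in K\}$. The helper's packets contribute $\sum_K(\tau+p_K)L_K$ to $nC$. Fano's inequality gives $nR_a\ge H(X_a^n|T_{\mathcal J_a})-o(n)$. It therefore suffices to prove that every code satisfies
$$\mathbb E_aw'_aI(X_a^n;T_{\mathcal J_a})-\sum_K(\tau+p_K)L_K\le n\big(G+O(k^{-1/4}\log k)\big).\tag{6}$$
We write $Z_t$ for the helper's $t$-th sample, and set $\mathcal J_0=\emptyset$. The parameters are
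$$\varepsilon=1/\lceil k^{1/4}\rceil,\qquad\Lambda=\varepsilon^{-2},\qquad\lambda=\log(\Lambda+1),\qquad m=\lceil\sqrt k\rceil<k.$$

### 2. Layers of packets and labels of samples

Order the packets by decreasing $p_K$, and write $T_{<K}$ for those that precede $K$. Let $\mathcal G_0=\emptyset$, let
$$\mathcal G_l=\{K:p_K>\tau/(l\varepsilon)\}\qquad(1\le l<\Lambda),$$
and let $\mathcal G_\Lambda$ contain all the packets. These families are nested initial segments of the order. Let $l(K)$ be the least $l$ with $K\in\mathcal G_l$. For $1\le l\le\Lambda$, put
$$\gamma_l=1+(l-1)\varepsilon,\qquad\theta_l=\tau\Big(1+\frac1{l\varepsilon}-\varepsilon\Big).$$
The $\theta_l$ are nonincreasing, and $\theta_\Lambda=\tau$. The definitions give
$$\gamma_{l(K)}\,p_K\le\tau+p_K,\qquad\theta_{l(K)}\le\tau+p_K.\tag{7}$$
Taking $\gamma=1+l\varepsilon$ in the definition of $G$, and using the Lipschitz property, gives
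$$\Gamma(\gamma_l)-k\theta_l\le G+2\varepsilon.\tag{8}$$

Next we label each sample by the layer at which it becomes nearly known. Let $D_t$ be the least $l\in\{1,\dots,\Lambda\}$ such that
$$P(Z_t\mid T_{\mathcal G_l},Z^{t-1})\ge2^{-m},$$
where the conditional probability is evaluated at the realized values. If there is no such $l$, put $D_t=\Lambda+1$. Let $D=(D_1,\dots,D_n)$, so that $H(D)\le n\lambda$. Define
$$\alpha_l=\frac1n\sum_tP(D_t=l),\qquad N_l=\sum_tP(D_t>l).$$
Let $Y_{a,>l}$ be the sequence of parities $\langle a,Z_t\rangle$ at the times with $D_t>l$. Its deficiency at sink $a$ is
$$\delta_a(l)=N_l-H(Y_{a,>l}\mid T_{\mathcal J_a},D)\ge0,\qquad0\le l\le\Lambda.$$

Finally, let $b=(b_1,\dots,b_m)$ consist of independent uniform vectors of $\mathbb F_2^k$. Let $Y_b^n$ collect the $m$ corresponding parities at all times, and put
$$\Delta_K=\mathbb E_bH(T_K\mid T_{<K},Y_b^n,D)\in[0,L_K].$$

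**Lemma 2.** *For $1\le l\le\Lambda$,*
$$\sum_{K\in\mathcal G_l}\Delta_K\ge kn(\alpha_1+\dots+\alpha_l)-n(2m+2\lambda+1).$$

*Proof.* Given $(T_{\mathcal G_l},Z^{t-1})$, the event $D_t\le l$ says that $Z_t$ lies in a known list of at most $l2^m$ values. Hence
$$H(Z_t\mid T_{\mathcal G_l},Z^{t-1})\le1+m+\lambda+kP(D_t>l).$$
Summing over $t$ gives
$$H(T_{\mathcal G_l})\ge I(T_{\mathcal G_l};Z^n)\ge k(n-N_l)-n(m+\lambda+1).$$
The sum in the lemma equals $\mathbb E_bH(T_{\mathcal G_l}|Y_b^n,D)$, and $H(Y_b^n,D)\le n(m+\lambda)$. ∎

### 3. Groups of sinks

**Lemma 3.** *For $0\le l<\Lambda$,*
$$\mathbb E_aw_a\delta_a(l)\le\sum_{K\notin\mathcal G_l}p_K(L_K-\Delta_K)+\frac{n(2+\lambda)}m.$$
*Moreover, $\mathbb E_a\delta_a(\Lambda)\le n(2+\lambda)/m$.*

*Proof.* Fix $0\le l\le\Lambda$ and write $\mathcal G=\mathcal G_l$. Let $Q_t=(\langle b_i,Z_t\rangle)_{i\le m}$ if $D_t>l$, and let $Q_t$ be an erasure symbol otherwise. For fixed $b$, the sequence $Q^{t-1}$ is a function of $(T_{\mathcal G},Z^{t-1})$.

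Condition on a value of $(T_{\mathcal G},Z^{t-1})$, and consider a value $z$ of $Z_t$ for which $D_t>l$. Its conditional probability is below $2^{-m}$; for $l=0$ this holds because $k>m$. Any other value has the same $m$ parities as $z$ with probability $2^{-m}$ over $b$. So the conditional probability of the value of $Q_t$ produced by $z$ has mean at most $2^{1-m}$. By Jensen's inequality,
$$\mathbb E_bH(Q_t\mid T_{\mathcal G},Z^{t-1})\ge(m-1)P(D_t>l).$$
Summing over $t$, and using $H(D)\le n\lambda$ and $N_l\le n$, we obtain
$$\mathbb E_bH(Q^n\mid T_{\mathcal G},D)\ge mN_l-n(1+\lambda).\tag{9}$$

Let $a_0$ be uniform and independent of $b$, and let $a_i=a_0+b_i$ for $1\le i\le m$. Mark each $i\in\{0,\dots,m\}$ with probability $w_{a_i}$. Let $\mathcal B$ be the union of the families $\mathcal J_{a_i}$ over the marked $i$. Given $b$, each $a_i$ is uniform, so
$$P(K\in\mathcal B\mid b)\le(m+1)p_K.\tag{10}$$

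Since $b_i=a_i+a_0$, the sequence $Q^n$ is a function of $D$ and the sequences $Y_{a_i,>l}$. Therefore
$$H(Q^n\mid T_{\mathcal B},T_{\mathcal G},D)\le(m+1)N_l-\sum_{i\text{ marked}}\delta_{a_i}(l).$$
Average over $b$, $a_0$ and the marks, and subtract from (9):
$$\mathbb E\,I(Q^n;T_{\mathcal B}\mid T_{\mathcal G},D)\ge(m+1)\,\mathbb E_aw_a\delta_a(l)-n(2+\lambda).\tag{11}$$

On the other hand, $Q^n$ is a function of $(Y_b^n,D)$, and $\mathcal G$ is an initial segment. The chain rule over the packets of $\mathcal B\setminus\mathcal G$ gives
$$I(Q^n;T_{\mathcal B}\mid T_{\mathcal G},D)\le\sum_{K\in\mathcal B\setminus\mathcal G}\big[L_K-H(T_K\mid T_{<K},Y_b^n,D)\big].$$
Each bracket is nonnegative, and among the random choices it depends only on $b$. By (10), the mean of the right side is at most $(m+1)\sum_{K\notin\mathcal G}p_K(L_K-\Delta_K)$. Comparing with (11) proves the first claim.

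For $l=\Lambda$, mark every $i$. Then (11) holds with $w_a$ replaced by 1. Its left side is zero, because $\mathcal G$ contains all the packets. This proves the second claim. ∎

### 4. Single-letter bound

**Lemma 4.**
$$\mathbb E_aw'_aI(X_a^n;T_{\mathcal J_a})\le n\sum_{l=1}^\Lambda\alpha_l\Gamma(\gamma_l)+\mathbb E_a\Big[w_a\delta_a(0)+\varepsilon\sum_{l=1}^{\Lambda-1}w_a\delta_a(l)+\delta_a(\Lambda)\Big]+3n\varepsilon^{-3}2^{-k/2}.$$

*Proof.* Fix $a\ne0$. Describe a law of $Y_a$ by its bias $x=\mathbb E(-1)^{Y_a}\in[-1,1]$. Let $f_Y(x)$ be its relative entropy with respect to the uniform law. Let $f_X(x)$ be the relative entropy of the induced channel output with respect to the true law of $X_a$. Then $0\le f_X\le f_Y\le1$.

The number $\Gamma_a(\gamma_l)$ is the value at $0$ of the upper concave envelope of $w'_af_X-\gamma_lw_af_Y$. Hence there is a slope $\xi_{a,l}$ such that
$$w'_af_X(x)\le\Gamma_a(\gamma_l)+\gamma_lw_af_Y(x)+\xi_{a,l}\,x\qquad(-1\le x\le1).\tag{12}$$
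Evaluating (12) at $x=\pm1$ shows that $|\xi_{a,l}|\le1+\gamma_l\le3/\varepsilon$.

Given $D$, list the times in order of decreasing label, breaking ties by time. Let $x_t$ be the conditional bias of $\langle a,Z_t\rangle$ given $T_{\mathcal J_a}$, $D$, and the parities $\langle a,Z_{t'}\rangle$ at the times listed before $t$. The chain rule gives
$$\delta_a(l)=\mathbb E\sum_{t:D_t>l}f_Y(x_t).$$

Apply the chain rule in the same order to $H(X_a^n|T_{\mathcal J_a},D)$, and condition each term also on the earlier parities. The channel is memoryless, so the earlier outputs can then be dropped from the conditioning. Since $nH(X_a)=\sum_t\mathbb E[-\log P_{X_a}(X_{a,t})]$, this yields
$$I(X_a^n;T_{\mathcal J_a})\le\mathbb E\sum_tf_X(x_t).$$

Use (12) when $D_t=l\le\Lambda$, and use $w'_af_X\le f_Y$ when $D_t=\Lambda+1$. The terms containing $f_Y$ add up to
$$\sum_{l=1}^\Lambda\gamma_lw_a\big(\delta_a(l-1)-\delta_a(l)\big)+\delta_a(\Lambda).$$
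By summation by parts, this is at most the bracket in the lemma.

It remains to bound the linear terms. We have
$$\mathbb E\big[x_t\mathbf 1\{D_t=l\}\big]=\mathbb E\big[(-1)^{\langle a,Z_t\rangle}\mathbf 1\{D_t=l\}\big].$$
This is the Fourier coefficient at $a$ of the function $z\mapsto P(D_t=l|Z_t=z)$, which takes values in $[0,1]$. By Parseval's identity, its absolute value has mean at most $2^{-k/2}$ over $a$. There are $n\Lambda$ pairs $(t,l)$, each with slope at most $3/\varepsilon$. ∎

### 5. Combining the bounds

Substitute Lemma 3 into Lemma 4. The term $p_K(L_K-\Delta_K)$ receives the total coefficient $1+\varepsilon(l(K)-1)=\gamma_{l(K)}$. By (7), the left side of (6) is at most
$$n\sum_{l=1}^\Lambda\alpha_l\Gamma(\gamma_l)-\sum_K\theta_{l(K)}\Delta_K+\frac{3n(2+\lambda)}{\varepsilon m}+3n\varepsilon^{-3}2^{-k/2}.$$
Put $\theta_{\Lambda+1}=0$. By Lemma 2,
$$\sum_K\theta_{l(K)}\Delta_K=\sum_{l=1}^\Lambda(\theta_l-\theta_{l+1})\sum_{K\in\mathcal G_l}\Delta_K\ge kn\sum_{l=1}^\Lambda\alpha_l\theta_l-\theta_1n(2m+2\lambda+1).$$
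Now use (8), $G\ge0$ and $\theta_1\le2/(\varepsilon k)$. The left side of (6), divided by $n$, is at most
$$G+2\varepsilon+\frac{3(2+\lambda)}{\varepsilon m}+\frac{2(2m+2\lambda+1)}{\varepsilon k}+3\varepsilon^{-3}2^{-k/2}=G+O(k^{-1/4}\log k).$$
This proves (6), and with it Theorem 2. ∎

## Appendix B: Proof of Lemma 1

### 1. An invariant

Let $\omega$ assign a number $\omega_K\in[0,1]$ to each packet. For a random variable $Y$ and a family $\mathcal G$ of packets, define
$$F(Y,\omega|\mathcal G)=\int_0^1H(Y,T_{\{K:\omega_K>\theta\}}\mid T_{\mathcal G})\,d\theta-\sum_{K\notin\mathcal G}\omega_KL_K.$$
We use three properties of $F$.

- It is convex in $\omega$. Indeed, the integral is the Lovász extension of the submodular function $\mathcal A\mapsto H(Y,T_{\mathcal A}|T_{\mathcal G})$, and such extensions are convex [21].
- Changing $\omega_K$ by $x$ changes $F$ by at most $|x|L_K$. Indeed, adding a packet $K$ raises the entropy by an amount in $[0,L_K]$, and by zero if $K\in\mathcal G$.
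- It does not increase when $Y$ is replaced by a function of $Y$.

Working up from the leaves, we construct for each node $v$ a vector $\omega^v$, supported on $\mathcal J_v$, and a number $e_v$ such that
$$F(Y_v^n,\omega^v|\mathcal G)\le e_v\quad\text{for every }\mathcal G.\tag{13}$$
At a leaf, let $\omega^v$ be the indicator of $\mathcal J_v$, and let $e_v=H(Y_v^n|T_{\mathcal J_v})$. Then (13) is immediate, and $e_v=o(n)$ by Fano's inequality.

Now let $v$ have depth $i<d$, and write $Y=Y_v^n$ and $\eta=\eta_i$. Index its children by their matrices, which act on $Y$ sample by sample. Let $p$ and $\bar e$ be the averages of $\omega^A$ and $e_A$ over the children.

### 2. A function common to many children

Let $A$, $B$, $C$ be independent uniform binary matrices, of sizes $k_{i+1}\times k_i$, $k_{i+1}\times m$ and $m\times k_i$. For each $B$, choose a matrix $N(B)$ with $r=k_{i+1}-m$ linearly independent rows such that $N(B)B=0$. Put
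$$Q=N(B)AY,\qquad p^{A,B}=\mathbb E_C\,\omega^{A+BC}.$$
For every $C$, the variable $Q$ is a function of $(A+BC)Y$. By (13) at the children and by convexity,
$$F(Q,p^{A,B}|\mathcal G)\le\mathbb E_C\,e_{A+BC}.$$

Expand the function $A\mapsto\omega^A_K$ in the characters $(-1)^{\mathrm{tr}(\Theta^{\mathsf T}A)}$. Averaging over $C$ keeps exactly the characters with $\Theta^{\mathsf T}B=0$. For $\Theta\ne0$, this event has probability at most $2^{-m}$. Parseval's identity gives
$$\mathbb E_{A,B}\,|p_K^{A,B}-p_K|\le2^{-m/2},$$
and the difference is zero for $K\notin\mathcal J_v$. We may assume that the loads of the code are at most $c_i$ on average at each depth, since an arbitrarily small excess disappears in the limit. In particular, no load exceeds $c_0$. Hence
$$\mathbb E_{A,B}F(Q,p|\mathcal G)\le e':=\bar e+2^{-m/2}nc_0\quad\text{for every }\mathcal G.\tag{14}$$

We also need that, for every random variable $S$,
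$$\mathbb E_{A,B}H(Q|S)\ge\eta H(Y|S).\tag{15}$$
To see this, take a uniformly random ordered basis of $\mathbb F_2^{k_i}$, and expand $H(Y|S)$ by the chain rule over the corresponding parities. By exchangeability, the expected terms are nonincreasing. So the first $j$ of them sum to at least $(j/k_i)H(Y|S)$.

The matrix $N(B)A$ is a uniform $r\times k_i$ matrix. Given its rank, its row space is uniform. Its expected rank is at least $r-\sum_{j<r}2^{j-k_i}\ge r-1=\eta k_i$. This proves (15).

### 3. The inductive step

Fix $\mathcal G$, and put
$$f(\theta)=H(T_{\{p>\theta\}}|T_{\mathcal G}),\qquad g(\theta)=H(Y,T_{\{p>\theta\}}|T_{\mathcal G}).$$
For $x\in[0,1]$, let $\mathcal G'=\mathcal G\cup\{K:p_K>x\}$. By (15),
$$\mathbb E_{A,B}H(Q,T_{\{p>\theta\}}|T_{\mathcal G'})\ge(1-\eta)f(\min\{\theta,x\})+\eta g(\min\{\theta,x\})-f(x).$$
Write $\varphi(x)=1/(\eta+(1-\eta)x)$. Integrating over $\theta$, and applying (14) to $\mathcal G'$, gives
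$$\int_0^x\big[(1-\eta)f+\eta g\big]d\theta+\eta(1-x)g(x)-\frac{f(x)}{\varphi(x)}\le\sum_{K\notin\mathcal G,\ p_K\le x}p_KL_K+e'.\tag{16}$$

Integrate (16) in $x$ against the measure $\nu$ that has density $(1-\eta)\varphi^2$ on $[0,1)$ and a unit atom at $1$. It satisfies $\nu([x,1])=\varphi(x)$, and its total mass is $1/\eta$. Let $\psi(x)=x\varphi(x)$, which is a concave increasing bijection of $[0,1]$.

On the left, the coefficient of $f(x)$ is $(1-\eta)\varphi-(1-\eta)\varphi=0$. The atom leaves no extra term, because $f(1)=0$. The coefficient of $g(x)$ is
$$\eta\varphi+\eta(1-\eta)(1-x)\varphi^2=\eta\varphi^2=\psi'(x).$$
We obtain
$$\int_0^1g\,d\psi\le\sum_{K\notin\mathcal G}\psi(p_K)L_K+\frac{e'}\eta.$$
After the substitution $\theta=\psi(x)$, this is (13) with $\omega^v_K=\psi(p_K)$ and $e_v=e'/\eta$.

### 4. Evaluation at the root

Let $s_v=\frac1n\sum_K\omega^v_KL_K$. Taking $\mathcal G=\emptyset$ in (13) at the root, and unwinding the recursion for $e_v$, gives
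$$H(Z)\le s_{\mathrm{root}}+\frac{d\,2^{-m/2}c_0}{\pi_d}+o(1).\tag{17}$$

Let $v$ have depth $i<d$ and load $c_v$, and let $\bar s$ be the average of $s_u$ over its children $u$. Since $\psi$ is concave and $p$ is supported on $\mathcal J_v$,
$$s_v\le c_v\,\psi(\bar s/c_v)=\Big(\frac{1-\eta_i}{c_v}+\frac{\eta_i}{\bar s}\Big)^{-1},$$
where the right side is read as zero if $c_v$ or $\bar s$ is zero. This expression is increasing and jointly concave in $(c_v,\bar s)$. So the averages $s_i$ of $s_v$ over depth $i$ satisfy
$$\frac1{s_i}\ge\frac{1-\eta_i}{c_i}+\frac{\eta_i}{s_{i+1}},\qquad s_d\le c_d.$$
Iterating gives $1/s_{\mathrm{root}}\ge\sum_{i=0}^d(\pi_i-\pi_{i+1})/c_i$. Together with (17), and letting $n\to\infty$, this proves the lemma. ∎
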